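\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}

\newcommand{\tr}{^{\sf T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\gph}{gph}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{pf}{\noindent{\bf Proof }}{\ \ \ $\diamondsuit$\par\medskip}

\begin{document}

\title{A Short Proof of the Convergence Rates of\\ Generalized Symmetric ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\small\bf Abstract}\vskip 1mm
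This note gives a short proof of the theorem of Bai, Chang, Li and Xu [Convergence revisit on generalized symmetric ADMM, arXiv:1906.07888] that the generalized symmetric ADMM converges linearly on problems with piecewise linear subdifferentials and polyhedral constraints. The proof covers their whole triangle of dual stepsizes, uses the same norm, and also yields their nonergodic $\mathcal{O}(1/t)$ rate. One quadratic identity, applied to each half of the iteration, gives the contraction inequality. The error bound is then obtained by comparing a convex function with a linear one at the vertices of a polytope. Neither the prediction-correction framework nor the theorems of Hoffman and Robinson are used.

\section{Introduction}
Consider the grouped multi-block convex problem
\begin{equation}\label{prob}
\min\Big\{\, f(\bx)+g(\by)\ \Big|\ \cA\bx+\cB\by=c,\ \ \bx\in\cX,\ \ \by\in\cY \,\Big\},
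\end{equation}
where $\bx=(x_1,\dots,x_p)$, $\by=(y_1,\dots,y_q)$, $c\in\mathbb{R}^n$ and
\[
f(\bx)=\sum_{i=1}^p f_i(x_i),\quad g(\by)=\sum_{j=1}^q g_j(y_j),\quad
\cA=[A_1,\dots,A_p],\quad \cB=[B_1,\dots,B_q].
\]
We keep the assumptions of \cite{BCLX}. The functions $f_i,g_j$ are real-valued and convex, $\cX=\prod_i\cX_i$ and $\cY=\prod_j\cY_j$ are products of polyhedra, each $A_i$ and $B_j$ has full column rank, and (\ref{prob}) has a solution. For $\beta>0$ put
\[
L(\bx,\by,\lambda)=f(\bx)+g(\by)-\langle\lambda,\cA\bx+\cB\by-c\rangle,\qquad
\mathcal{L}_\beta=L+\tfrac{\beta}{2}\|\cA\bx+\cB\by-c\|^2 .
\]
The Generalized Symmetric Alternating Direction Method of Multipliers (\textbf{GS-ADMM}) of Bai, Li, Xu and Zhang \cite{BLXZ} computes, for all $i$ and $j$,
\begin{equation}\label{alg}
\left\{\begin{aligned}
x_i^{k+1}&=\arg\min_{x_i\in\cX_i}\ \mathcal{L}_\beta(x_1^k,\dots,x_i,\dots,x_p^k,\by^k,\lambda^k)+\tfrac{\sigma_1\beta}{2}\|A_i(x_i-x_i^k)\|^2,\\
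\lambda^{k+\frac12}&=\lambda^k-\tau\beta(\cA\bx^{k+1}+\cB\by^k-c),\\
y_j^{k+1}&=\arg\min_{y_j\in\cY_j}\ \mathcal{L}_\beta(\bx^{k+1},y_1^k,\dots,y_j,\dots,y_q^k,\lambda^{k+\frac12})+\tfrac{\sigma_2\beta}{2}\|B_j(y_j-y_j^k)\|^2,\\
\lambda^{k+1}&=\lambda^{k+\frac12}-s\beta(\cA\bx^{k+1}+\cB\by^{k+1}-c).
\end{aligned}\right.
\end{equation}
As in \cite{BCLX}, the parameters satisfy $\sigma_1>p-1$, $\sigma_2>q-1$ and
\[
(\tau,s)\in\mathcal{D}=\{(\tau,s)\mid \tau<1,\ s<1,\ \tau+s>0\}.
\]
Bai, Chang, Li and Xu \cite{BCLX} proved a nonergodic $\mathcal{O}(1/t)$ rate for (\ref{alg}). Their main theorem \cite[Theorem 2.5]{BCLX} states that, if all $\partial f_i$ and $\partial g_j$ are piecewise linear, then a weighted distance to the primal-dual solution set shrinks by a fixed factor at every iteration. Our purpose is to prove both results by a simpler argument.

\subsection{Relationship to related works}
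The proof in \cite{BCLX} follows the prediction-correction analysis of symmetric ADMM \cite{HMY,BLXZ}. It imports two lemmas and a contraction theorem from \cite{BLXZ}, and shows by block factorizations that a matrix $G=Q+Q\tr-M\tr Q$ is positive definite. It then estimates a projection residual block by block and applies an error bound derived from Robinson's theorem on polyhedral multifunctions \cite{Rob}. Yang and Han \cite{YH} had earlier used an error bound to treat the classical ADMM under the same piecewise linearity assumption.

The shortest alternative that we know would combine two other lines of work. Gu, Jiang and Han \cite[Section 3.1]{GJH} prove the contraction inequality for a proximal symmetric ADMM with $\tau\ge0$ and $s>0$, by assembling all the optimality conditions into one variational inequality. Pe\~na, Vera and Zuluaga \cite{PVZ} prove linear convergence for piecewise linear Douglas--Rachford operators, and van Treek, Pe\~na, Vera and Zuluaga \cite{TPVZ} do so for all averaged piecewise linear operators. Their argument applies Hoffman's lemma \cite{Hof} on the pieces that contain a fixed point and treats the other pieces separately.

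We also view the method as an averaged operator, and we simplify both of the main steps.
\begin{itemize}
\item The two halves of (\ref{alg}) are mirror images, and the single identity (\ref{id}) handles both. It produces sums of squares with weights $1-\tau$, $1-s$ and $1/(\tau+s)$, which are positive exactly on $\mathcal{D}$. No cross term is left to estimate.
\item The iterates are bounded and the solution set is convex. Hence the error bound has to be checked only at finitely many vertices, where it is trivial. No earlier error bound is invoked.
\end{itemize}

The contribution lies in these two arguments, and the statements are essentially known. The matrix $H$ below and its positive definiteness are from \cite{GJH,HMY,BLXZ}. For $\tau=s=1$, the identity (\ref{id}) is the one behind the nonexpansiveness of reflected resolvents, used for Peaceman--Rachford splitting in \cite{LM}. Error bounds for piecewise affine maps on bounded sets can be found in \cite{Rob,Dol}, and testing an inequality at vertices is a familiar device in exact penalization of concave programs \cite{LPM,LPN}. The passage from our lemmas to the rates is standard; see \cite{HY} and \cite[Lemma 3.8, Fact 5.3]{BNP}.

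\subsection{Notations and organizations}
Write $\bw=(\bx,\by,\lambda)$ and $\|\bv\|_S^2=\bv\tr S\bv$. Let $\Phi=\partial f+\mathcal{N}_{\cX}$ and $\Psi=\partial g+\mathcal{N}_{\cY}$, where $\mathcal{N}$ denotes the normal cone. Both operators are monotone. The solution set $\cM^*$ consists of the saddle points of $L$ on $\cX\times\cY\times\mathbb{R}^n$, that is, of the solutions of
\begin{equation}\label{kkt}
\cA\tr\lambda\in\Phi(\bx),\qquad \cB\tr\lambda\in\Psi(\by),\qquad \cA\bx+\cB\by=c .
\end{equation}
It is nonempty because all constraints are linear \cite[Corollary 28.2.2]{Roc}. It is closed and convex, being the product of the primal and dual solution sets.

A multifunction is \emph{piecewise linear} if its graph is a finite union of polyhedra. We use three textbook facts on polyhedra \cite[Sections 19 and 22]{Roc}: a linear image of a polyhedron is a polyhedron; a bounded polyhedron (a polytope) is the convex hull of its finitely many vertices; and the normal cone of a polyhedron is generated by the normals of the active constraints.

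Define
\[
H_{\bx}=\beta\big[(1+\sigma_1)\Diag(A_i\tr A_i)-\cA\tr\cA\big],\qquad
H_{\by}=\beta\big[(1+\sigma_2)\Diag(B_j\tr B_j)-\cB\tr\cB\big],
\]
\[
H=\begin{bmatrix}
H_{\bx}&0&0\\
0&H_{\by}+\big(1-\frac{\tau s}{\tau+s}\big)\beta\cB\tr\cB&-\frac{\tau}{\tau+s}\cB\tr\\[2pt]
0&-\frac{\tau}{\tau+s}\cB&\frac{1}{\beta(\tau+s)}I
\end{bmatrix}.
\]
This is the matrix $H=QM^{-1}$ of \cite{BCLX}, written out. The distance in the norm $\|\cdot\|_H$ is denoted by $\dist_H$.

Section 2 proves the sublinear rate and then the linear rate. Section 3 contains a closing remark.

\section{Main results}
Replacing $(\cA,\cB,c,\lambda)$ by $(\sqrt\beta\cA,\sqrt\beta\cB,\sqrt\beta c,\lambda/\sqrt\beta)$ and $\beta$ by $1$ preserves the iteration, the saddle points and the $H$-norm. So we assume $\beta=1$ from now on. Completing the square in $\lambda$ gives
\begin{equation}\label{norm}
\|\bw\|_H^2=\|\bx\|_{H_{\bx}}^2+\|\by\|_{H_{\by}}^2+E_\tau(\cB\by,\lambda),\qquad
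E_\alpha(b,\lambda):=(1-\alpha)\|b\|^2+\frac{\|\lambda-\alpha b\|^2}{\tau+s}.
\end{equation}
The matrix $H_{\bx}$ is positive definite because $\|\cA\bx\|^2\le p\sum_i\|A_ix_i\|^2$, $p<1+\sigma_1$, and each $A_i$ is injective. The same holds for $H_{\by}$, and hence for $H$ by (\ref{norm}).

\subsection{Sublinear nonergodic convergence rate}
The subproblems in (\ref{alg}) are strongly convex, so one iteration is a map $T:\bw^k\mapsto\bw^{k+1}$ defined on the whole space. We first record its optimality conditions.

\begin{lemma}\label{step}
Given $\bw$ and $\bw^+=(\bx^+,\by^+,\lambda^+)$, put
\[
r=\cA\bx^++\cB\by-c,\qquad \lambda'=\lambda-\tau r,\qquad r'=\cA\bx^++\cB\by^+-c .
\]
Then $\bw^+=T\bw$ if and only if
\begin{equation}\label{opt}
\begin{aligned}
\cA\tr(\lambda-r)+H_{\bx}(\bx-\bx^+)&\in\Phi(\bx^+),\\
\cB\tr(\lambda'-r')+H_{\by}(\by-\by^+)&\in\Psi(\by^+),\qquad \lambda^+=\lambda'-sr'.
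\end{aligned}
\end{equation}
Moreover, $T\bw=\bw$ if and only if $\bw\in\cM^*$.
\end{lemma}
\begin{pf}
The gradient at $x_i^+$ of the smooth part of the $x_i$-subproblem is
\[
A_i\tr\big[-\lambda+(\cA\bx+\cB\by-c)+(1+\sigma_1)A_i(x_i^+-x_i)\big].
\]
Since $\cA\bx+\cB\by-c=r-\cA(\bx^+-\bx)$, these gradients stack to $-\cA\tr(\lambda-r)+H_{\bx}(\bx^+-\bx)$. This gives the first inclusion, and the second follows in the same way. For $\bw^+=\bw$ we have $r=r'$, and the equation in (\ref{opt}) reads $(\tau+s)r=0$. Thus (\ref{opt}) reduces to (\ref{kkt}).
\end{pf}

The next lemma says that $T$ is averaged in the $H$-norm.

\begin{lemma}\label{avg}
There is a constant $\xi>0$ such that, for all $\bu$ and $\bv$,
\[
\|T\bu-T\bv\|_H^2\le\|\bu-\bv\|_H^2-\xi\|(\bu-T\bu)-(\bv-T\bv)\|_H^2 .
\]
\end{lemma}
\begin{pf}
All $a,b,\lambda\in\mathbb{R}^n$ satisfy
\begin{equation}\label{id}
2\langle a,\lambda-a-b\rangle=E_\tau(b,\lambda)-E_s\big(a,\lambda-\tau(a+b)\big)-(1-\tau)\|a+b\|^2 .
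\end{equation}
Indeed, with $z=\lambda-\tau b$ the right-hand side equals
\begin{align*}
&\frac{\|z\|^2-\|z-(\tau+s)a\|^2}{\tau+s}-(1-s)\|a\|^2-(1-\tau)\big(\|a\|^2+2\langle a,b\rangle\big)\\
&\qquad=2\langle a,z\rangle-2\|a\|^2-2(1-\tau)\langle a,b\rangle,
\end{align*}
which is the left-hand side. By symmetry, (\ref{id}) also holds with $\tau$ and $s$ exchanged.

For the rest of this proof, let each vector in Lemma \ref{step} stand for the difference of its values in the steps from $\bu$ and from $\bv$. Thus $\bw=\bu-\bv$, $\bw^+=T\bu-T\bv$, and $c$ drops out. By (\ref{opt}) and the monotonicity of $\Phi$,
\[
2\langle\cA\bx^+,\lambda-r\rangle+2\langle\bx^+,H_{\bx}(\bx-\bx^+)\rangle\ge0 .
\]
The first term is given by (\ref{id}) with $a=\cA\bx^+$ and $b=\cB\by$. The second equals $\|\bx\|_{H_{\bx}}^2-\|\bx^+\|_{H_{\bx}}^2-\|\bx-\bx^+\|_{H_{\bx}}^2$. Hence
\[
\|\bx^+\|_{H_{\bx}}^2+E_s(\cA\bx^+,\lambda')\le\|\bx\|_{H_{\bx}}^2+E_\tau(\cB\by,\lambda)-\|\bx-\bx^+\|_{H_{\bx}}^2-(1-\tau)\|r\|^2 .
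\]
The same argument for $\Psi$, with $(\cB\by^+,\cA\bx^+,\lambda',s,\tau)$ in place of $(a,b,\lambda,\tau,s)$, gives
\[
\|\by^+\|_{H_{\by}}^2+E_\tau(\cB\by^+,\lambda^+)\le\|\by\|_{H_{\by}}^2+E_s(\cA\bx^+,\lambda')-\|\by-\by^+\|_{H_{\by}}^2-(1-s)\|r'\|^2 .
\]
When we add the two inequalities, $E_s$ cancels and (\ref{norm}) yields $\|\bw^+\|_H^2\le\|\bw\|_H^2-\Delta$, where
\begin{equation}\label{sos}
\Delta=\|\bx-\bx^+\|_{H_{\bx}}^2+\|\by-\by^+\|_{H_{\by}}^2+(1-\tau)\|r\|^2+(1-s)\|r'\|^2 .
\end{equation}
All four weights are positive definite, and $\bw-\bw^+=(\bx-\bx^+,\ \by-\by^+,\ \tau r+sr')$. So $\Delta\ge\xi\|\bw-\bw^+\|_H^2$ for some $\xi>0$ independent of $\bu$ and $\bv$.
\end{pf}

Taking $\bu=\bw^k$ and $\bv=\bw^*$ in Lemma \ref{avg}, we obtain
\begin{equation}\label{fejer}
\|\bw^{k+1}-\bw^*\|_H^2\le\|\bw^k-\bw^*\|_H^2-\xi\|\bw^k-\bw^{k+1}\|_H^2,\qquad\forall\,\bw^*\in\cM^* .
\end{equation}
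The nonergodic rates of \cite[Theorems 2.2 and 2.3]{BCLX} now follow. In that paper the step $\bw^t-\bw^{t+1}$ is written as $M(\bw^t-\widetilde\bw^t)$.

\begin{theorem}\label{sub}
For all $t\ge0$ and $\bw^*\in\cM^*$, the iterates of GS-ADMM satisfy
\[
\|\bw^t-\bw^{t+1}\|_H^2\le\frac{\|\bw^0-\bw^*\|_H^2}{\xi\,(t+1)} .
\]
Moreover, the point $\widetilde\bw^t=\big(\bx^{t+1},\by^{t+1},\lambda^t-(\cA\bx^{t+1}+\cB\by^t-c)\big)$ satisfies (\ref{kkt}) up to additive errors whose squared norms are at most $\theta/(t+1)$, with $\theta$ independent of $t$.
\end{theorem}
\begin{pf}
The numbers $\|\bw^k-\bw^{k+1}\|_H^2$ are nonincreasing, since $T$ is nonexpansive by Lemma \ref{avg}. By (\ref{fejer}) their sum is at most $\|\bw^0-\bw^*\|_H^2/\xi$. This proves the first claim.

By Lemma \ref{step} with $\bw=\bw^t$, the three errors in (\ref{kkt}) are $H_{\bx}(\bx-\bx^+)$, $H_{\by}(\by-\by^+)+\cB\tr((1-\tau)r-r')$ and $r'$. They are fixed linear functions of $\bw-\bw^+$, because $r-r'=\cB(\by-\by^+)$, $\tau r+sr'=\lambda-\lambda^+$ and $\tau+s\neq0$. So the second claim follows from the first.
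\end{pf}

\subsection{Linear convergence rate}
We now add the hypothesis of piecewise linearity and bound the distance to $\cM^*$ directly by the length of one step.

\begin{lemma}\label{eb}
Suppose that all $\partial f_i$ and $\partial g_j$ are piecewise linear. For every bounded set $K$ there is a constant $\kappa>0$ such that
\[
\dist_H(\bw,\cM^*)\le\kappa\,\|\bw-T\bw\|_H,\qquad\forall\,\bw\in K .
\]
\end{lemma}
\begin{pf}
We first check that $T$ is piecewise linear. Write $\cX=\{\bx\mid C\bx\le h\}$. Then $\eta\in\Phi(\bx)$ if and only if, for some $\mu\ge0$,
\[
\eta-C\tr\mu\in\textstyle\prod_i\partial f_i(x_i),\qquad C\bx\le h,\qquad \mu_l=0\ \text{ or }\ (C\bx)_l=h_l\ \text{ for each } l .
\]
These triples $(\bx,\eta,\mu)$ form a finite union of polyhedra, and so does their projection $\gph\Phi$. The same is true of $\gph\Psi$. It is then true of $\gph T$, which by (\ref{opt}) is the preimage of $\gph\Phi\times\gph\Psi\times\{0\}$ under an affine map.

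We may assume that $K$ is a cube. The set $\{(\bw,\bw^+)\in\gph T\mid\bw\in K\}$ is bounded, since $T$ is nonexpansive. Split its pieces according to the signs of the coordinates of $\bw-\bw^+$. It becomes a finite union of polytopes, on each of which the $\ell_1$-norm $\|\bw-\bw^+\|_1$ is linear. These polytopes have finitely many vertices $(\bv,T\bv)$, and $\bv=T\bv$ implies $\bv\in\cM^*$. So there is $\kappa_1>0$ with $\dist_H(\bv,\cM^*)\le\kappa_1\|\bv-T\bv\|_1$ at every vertex.

For $\bw\in K$, write $(\bw,T\bw)$ as a convex combination $\sum_l\alpha_l(\bv_l,T\bv_l)$ of the vertices of one polytope. The distance to the convex set $\cM^*$ is a convex function, so
\[
\dist_H(\bw,\cM^*)\le\sum_l\alpha_l\dist_H(\bv_l,\cM^*)\le\kappa_1\sum_l\alpha_l\|\bv_l-T\bv_l\|_1=\kappa_1\|\bw-T\bw\|_1 .
\]
The equivalence of the norms $\|\cdot\|_1$ and $\|\cdot\|_H$ finishes the proof.
\end{pf}

This gives the main theorem.

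\begin{theorem}\label{lin}
Suppose that all $\partial f_i$ and $\partial g_j$ are piecewise linear and that $(\tau,s)\in\mathcal{D}$. For every starting point $\bw^0$ there is a constant $\epsilon>0$ such that the iterates of GS-ADMM satisfy
\[
\dist_H^2(\bw^{k+1},\cM^*)\le\frac{1}{1+\epsilon}\,\dist_H^2(\bw^k,\cM^*),\qquad\forall\,k\ge0 .
\]
One $\epsilon$ serves for all $\bw^0$ in any given bounded set.
\end{theorem}
\begin{pf}
By (\ref{fejer}), all sequences that start in a given bounded set stay in one bounded set $K$. Take $\kappa$ from Lemma \ref{eb}, and put $\epsilon=\xi/\kappa^2$ and $\rho_k=\dist_H(\bw^k,\cM^*)$. Minimizing over $\bw^*$ in (\ref{fejer}) gives
\[
\rho_{k+1}^2\le\rho_k^2-\xi\|\bw^k-T\bw^k\|_H^2\le(1-\epsilon)\rho_k^2\le\frac{\rho_k^2}{1+\epsilon},
\]
as claimed.
\end{pf}

The iterates themselves converge R-linearly. This is \cite[Corollary 2.1]{BCLX}, here with a smaller leading constant.

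\begin{corollary}
In the setting of Theorem \ref{lin}, there is a point $\bw^\infty\in\cM^*$ such that
\[
\|\bw^k-\bw^\infty\|_H\le2\,(1+\epsilon)^{-k/2}\dist_H(\bw^0,\cM^*),\qquad\forall\,k\ge0 .
\]
\end{corollary}
\begin{pf}
By (\ref{fejer}), every $\bw^m$ with $m\ge k$ lies within $H$-distance $\rho_k$ of the point of $\cM^*$ nearest to $\bw^k$. Hence $\|\bw^k-\bw^m\|_H\le2\rho_k\le2(1+\epsilon)^{-k/2}\rho_0$, and the sequence is Cauchy. Its limit lies in the closed set $\cM^*$ because $\rho_k\to0$. Now let $m\to\infty$.
\end{pf}

We close with two comments on the constant, which show that nothing in \cite[Theorem 2.5]{BCLX} has been lost. First, the rate is written there as
\[
\epsilon=\frac{\lambda_{\min}(G)}{\zeta^2\,c_1\,\lambda_{\max}(H)},
\]
where $c_1>0$ is explicit and $\zeta>0$ is only asserted to exist. Here $G$ is the matrix of the form (\ref{sos}) in the variables $(\bx-\bx^+,\by-\by^+,r)$, so it is positive definite. Every $\epsilon>0$ can therefore be written in this way.

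Second, the dependence of $\epsilon$ on the starting point cannot be removed. Consider $\min\{|x|\mid x-y=0\}$ with $x,y\in\mathbb{R}$, for which $\cM^*=\{0\}$; compare \cite[Example 2.3]{BNP}. From $\bw^0=(R,R,0)$ with $R\ge1$ we get $x^1=R-1/(1+\sigma_1)$. The increments of $y$ and $\lambda$ depend only on $x^1-y^0$, so $\bw^1-\bw^0$ is independent of $R$. Hence $\rho_1/\rho_0\to1$ as $R\to\infty$. At these points the projection residual of \cite{BCLX} equals $(1,0,0)$. Thus the error bound \cite[Lemma 2.5]{BCLX}, which is stated globally, must be restricted, for instance to bounded sets. This does no harm to the theorem, since the iterates are bounded.

\section{Conclusion remark}
Both convergence rates of GS-ADMM follow from the identity (\ref{id}) and a check at finitely many vertices. The same proof covers the slightly larger region $\tau\le1$, $s\le1$, $0<\tau+s<2$, which contains the classical stepsizes $(\tau,s)=(0,1)$. Indeed, (\ref{norm}) remains positive definite there, and since $r-r'=\cB(\by-\by^+)$, it is enough that one of the last two weights in (\ref{sos}) be positive. We make no claim for $\tau>1$ or $s>1$, where one of these weights is negative.

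\end{document}
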